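# Comparing Loop Invariants With Lyapunov Functions for Switched System Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deductive stability proofs for switched systems rest on loop invariants, which are usually assembled from Lyapunov functions. This paper asks whether invariants can prove more than Lyapunov functions written in the same language. The setting is polynomial ODEs, invariants that bound the state, and any o-minimal expansion of the real field as the language. For state-dependent switching, definable invariants prove uniform global pre-asymptotic stability exactly when there is a definable, possibly discontinuous, Lyapunov function with a definable rate of decrease. For arbitrary switching, such a function can always be replaced by a definable $C^1$ one *if and only if the language defines the exponential function*. Necessity is shown by two explicit systems, a planar system with two modes and a single ODE in three dimensions. Both have stability proofs by ghost switching between quadratic forms. Neither has a continuous Lyapunov function, even locally, in any o-minimal language without the exponential.

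## 1 Introduction

Stability of a switched system is traditionally established by exhibiting a Lyapunov function. Tan, Mitsch, and Platzer [16] recast this task as program verification in differential dynamic logic (dL). The system becomes a loop that repeatedly chooses a mode and follows its ODE, and stability is proved by finding *loop invariants*. Their standard proof rules build the invariants from Lyapunov functions. Their case studies go further, using hand-designed invariants and *ghost switching*, in which a mode is split into copies solely for the proof.

This paper asks whether that freedom increases the class of systems that can be proved stable. Classical converse theorems suggest that it does not, since stable arbitrarily switched systems with uniformly bounded solutions have smooth Lyapunov functions [7, 12, 17]. However, those functions are built from solutions and need not be expressible in a prover's language. The relevant question is therefore:

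> If stability has a proof by loop invariants in a given language, does it have a proof by a Lyapunov function in the same language?

Section 3 gives the answer for polynomial ODEs and invariants that bound the state. It covers all o-minimal languages, including real arithmetic with and without the exponential function.

- *If discontinuities are allowed, the answer is yes.* For state-dependent switching, every such invariant proof can be rearranged into one definable Lyapunov function (Theorem 4).
- *If smoothness is required, the exponential decides the answer.* For arbitrary switching, invariants and $C^1$ common Lyapunov functions prove the same systems stable precisely when the language defines $\exp$ (Theorem 7).

The key observation is that an invariant can separate two regions that touch, whereas a continuous function must interpolate between them. Under arbitrary switching, solutions separate at most exponentially fast, so an exponentially thin layer always leaves room to interpolate. Section 4 shows that nothing thicker will do in general, using two case studies:

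- *Two planar modes.* The upper and lower half-planes are invariant and each carries a piecewise quadratic Lyapunov function. Exponentially small jumps between them would make the state spiral outward.
- *A single ODE in three dimensions.* Each octant is invariant and carries a quadratic Lyapunov function. The stability proof uses eight ghost modes between which no switch ever occurs. No continuous semialgebraic or real analytic function can replace them.

Proofs are collected in Appendices A and B.

## 2 Background

This section fixes the models, the two kinds of stability proof, and the languages in which they are compared.

### 2.1 Switching Loops

Let $\mathcal P$ be a finite set of modes, with polynomial vector fields $f_p$ on $\mathbb R^n$ and semialgebraic domains $Q_p$. State-dependent switching is modeled in [16] by the hybrid program

$$\alpha_{\rm state}\equiv\Big(\bigcup_{p\in\mathcal P}x'=f_p(x)\ \&\ Q_p\Big)^*.$$

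Arbitrary switching $\alpha_{\rm arb}$ is the case $Q_p=\mathbb R^n$ for all $p$. An *arc* is a solution $\varphi:[0,h]\to Q_p$ of $x'=f_p(x)$ for one mode $p$. A *run* is a finite concatenation of arcs. Write $B_r=\{\|x\|<r\}$ and $\Omega(a,b)=\{a\le\|x\|\le b\}$ for $0<a<b$.

The origin is *uniformly globally pre-asymptotically stable* (UGpAS) if it has two properties. *Stability* requires, for each $\varepsilon>0$, a $\delta>0$ such that runs from $B_\delta$ remain in $B_\varepsilon$. *Pre-attractivity* requires, for all $\varepsilon,\delta>0$, a time $T$ after which runs from $B_\delta$ lie in $B_\varepsilon$ for as long as they continue.

### 2.2 Assertion Languages

Throughout, $\mathcal M$ is an *o-minimal* expansion of the ordered real field: every subset of $\mathbb R$ that it defines is a finite union of points and intervals. "Definable" means first-order definable in $\mathcal M$ with real parameters. Real arithmetic, which defines the semialgebraic sets, is o-minimal. So is its expansion $\mathbb R_{\exp}$ by the exponential function [18].

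The following standard facts are used [8]. Suprema, infima, and derivatives of definable functions are definable. Elements can be chosen definably from a definable family of nonempty sets. A definable function of one variable is piecewise monotone and $C^1$, with finitely many pieces.

Miller's dichotomy [14] states that $\mathcal M$ either defines $\exp$ or is *polynomially bounded*. In the latter case, every positive definable function $g$ on an interval $(0,r_0)$ satisfies $g(r)>r^N$ for some $N$ and all small $r$. Real arithmetic is polynomially bounded, as is its expansion by all restricted analytic functions.

### 2.3 Two Kinds of Stability Proof

A set $S\subseteq\mathbb R^n$ is *inductive* if every arc starting in $S$ ends in $S$. A set $A\subseteq\mathbb R^n\times[0,\infty)$, whose last coordinate is a clock, is inductive if $(\varphi(0),t)\in A$ implies $(\varphi(h),t+h)\in A$ for every arc $\varphi$ of duration $h$.

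The proofs in [16] first choose parameters depending on $\varepsilon$ and $\delta$, and then apply the loop rule with an invariant that mentions those parameters. The next definition records this data.

**Definition 1 (Invariant certificate).** A *definable certificate* consists of two definable families $(S_c)$ and $(A_c)$ of inductive sets such that:

- **(S)** for every $\varepsilon>0$ there are $\delta>0$ and $c$ with $B_\delta\subseteq S_c\subseteq B_\varepsilon$;
- **(A)** for all $\varepsilon,\delta>0$ there are $R,T>0$ and $c$ with
$$B_\delta\times\{0\}\subseteq A_c\subseteq\{(x,t):\|x\|<R\ \wedge\ (t\ge T\to\|x\|<\varepsilon)\}.$$

A certificate proves UGpAS. The bound $R$ is what is meant by invariants that *bound the state*. It is the counterpart of radial unboundedness, and the invariants in [16, Section 3] all have such a bound. For invariants written in real arithmetic, inductiveness can be decided and proved in dL [15].

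**Definition 2 (Lyapunov function).** A *Lyapunov function* is a map $U:\mathbb R^n\to[0,\infty)$ such that:

- **(L1)** $U(0)=0$, and $U$ is continuous at $0$ and bounded on bounded sets;
- **(L2)** $\inf_{\|x\|\ge a}U(x)$ is positive for $a>0$ and tends to infinity with $a$;
- **(L3)** $U$ does not increase along arcs, and there is a positive function $\gamma$ such that $U(\varphi(h))\le U(\varphi(0))-\gamma(a,b)h$ for every arc $\varphi$ of duration $h$ in $\Omega(a,b)$.

It is *definable* if $U$ and the rate $\gamma$ are definable. Continuity away from the origin is not required.

Two proof rules of [16] supply examples. Write $\mathcal L_fV=\nabla V\cdot f$.

*Rule CLF*, applied to $\alpha_{\rm arb}$, asks for a positive definite, radially unbounded $V$ such that each $\mathcal L_{f_p}V$ vanishes at the origin and is negative elsewhere. A $C^1$ function with these properties is called a *$C^1$ common Lyapunov function*. If it is definable, then so is its rate $\gamma(a,b)=\min_p\min_{\Omega(a,b)}(-\mathcal L_{f_p}V)$.

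*Rule MLF* asks for positive definite, radially unbounded polynomials $V_p$. Each $\mathcal L_{f_p}V_p$ must vanish at the origin and be negative on $\overline{Q_p}\setminus\{0\}$, and $V_p=V_q$ must hold on $Q_p\cap Q_q$. Ghost switching prepares for this rule by replacing each mode with finitely many copies on smaller semialgebraic domains, without changing the runs.

## 3 Lyapunov Functions From Loop Invariants

This section reverses the passage from Lyapunov functions to invariants. The construction is given for state-dependent switching first and then refined for arbitrary switching.

### 3.1 State-Dependent Switching

The invariants in a certificate need not be nested or depend continuously on their parameters. The first step selects one invariant for each spatial scale $s$.

**Lemma 3 (One invariant per scale).** *A definable certificate yields a definable family $(I_s)_{s>0}$ of inductive subsets of $\mathbb R^n\times[0,\infty)$ and positive definable functions $R,T$ such that:*

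1. *$(y,0)\in I_s$ whenever $\|y\|\le s$;*
2. *every $(y,t)\in I_s$ satisfies $\|y\|\le R(s)$, and also $\|y\|\le s/8$ if $t\ge T(s)$;*
3. *$R$ is nondecreasing with $R(s)\to0$ as $s\to0$, and $T$ is bounded on compact subsets of $(0,\infty)$.*

Membership $(x,t)\in I_s$ says that, as far as the proof can tell, $x$ may have been reached at time $t$ from scale $s$. Give this possibility a cost that falls with time, and take the least cost:

$$w(s,t)=s+\frac{s}{1+t},\qquad U(x)=\inf\{w(s,t): (x,t)\in I_s,\ t\le T(s)+1\}.\tag{1}$$

*Stability.* The choice $s=\|x\|$, $t=0$ gives $U(x)\le2\|x\|$. Very small scales are unavailable because their invariants do not reach $x$. Hence $U$ is positive definite.

*Pre-attractivity.* Following an arc advances $t$ and lowers the cost. The cutoff on $t$ does not interfere: by time $T(s)$ the state is so small that restarting at its own scale is cheaper.

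**Theorem 4 (Normal form for invariant proofs).** *In every o-minimal $\mathcal M$, the system $\alpha_{\rm state}$ has a definable certificate iff it has a definable Lyapunov function.*

When domains are present, Zeno behavior can force discontinuities regardless of the language.

**Proposition 5 (Domains can force discontinuity).** *There is a planar $\alpha_{\rm state}$ with constant vector fields and compact polyhedral domains that has a semialgebraic certificate but no continuous Lyapunov function.*

### 3.2 Arbitrary Switching

Without domains, a state $x$ can be compared with a nearby state $y$ in the invariant, because $y$ can imitate every switching decision of $x$. Let $L(s)=\max_p\max_{\|x\|\le4R(s)}\|Df_p(x)\|$ and put

$$m(s)=\frac{216R(s)}{s^2},\qquad K(s,t)=m(s)\,e^{2L(s)(T(s)+1-t)}.$$

Formula (1) is relaxed by charging for the distance between $x$ and $y$:

$$\hat U(x)=\inf\{w(s,t)+K(s,t)\|x-y\|^2:\ (y,t)\in I_s,\ t\le T(s)+1\}.\tag{2}$$

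The decay of $K$ in $t$ cancels the separation of the two solutions, so $\hat U$ still decreases. This is the only use of the exponential. Away from the origin, $\hat U$ is locally an infimum of quadratics of bounded curvature. A further maximization then removes its corners without leaving the language.

**Theorem 6 (Smoothing with the exponential).** *If $\mathcal M$ defines $\exp$, then every $\alpha_{\rm arb}$ with a definable certificate has a definable $C^1$ common Lyapunov function.*

The case studies in Section 4 show that the hypothesis on $\mathcal M$ is exactly right.

**Theorem 7 (Dichotomy for arbitrary switching).** *For an o-minimal expansion $\mathcal M$ of the real field, the following are equivalent:*

1. *$\mathcal M$ defines $\exp$.*
2. *The systems $\alpha_{\rm arb}$ with a definable certificate are exactly those with a definable $C^1$ common Lyapunov function.*
3. *Every $\alpha_{\rm arb}$ with a semialgebraic certificate has, on some neighborhood of the origin, a definable continuous function that is positive definite and nonincreasing along arcs.*

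*The equivalence still holds if (2) and (3) are restricted to single ODEs in any fixed dimension $n\ge3$, or to planar systems with two modes.*

**Corollary 8 (Eliminating ghost switching).** *If UGpAS of $\alpha_{\rm arb}$ is provable by ghost switching and rule MLF, then $\alpha_{\rm arb}$ has a $C^1$ common Lyapunov function definable in $\mathbb R_{\exp}$. No polynomially bounded structure can take the place of $\mathbb R_{\exp}$ in this statement.*

## 4 Case Studies

Both case studies consist of homogeneous dynamics with a weaker radial damping term. Their solutions gain in norm while traveling from near one ray to near another. No run can collect the gains around a full cycle, because it would have to cross an invariant line or plane. However, the gaps to be crossed are exponentially small, and a continuous function in a polynomially bounded language changes too little across them.

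**Lemma 9 (Gaining cycles).** *Consider a finite cycle of rays from the origin in which consecutive rays bound a planar sector of angle $\Theta\le\pi$. Suppose that, in polar coordinates on each sector, $\alpha_{\rm arb}$ can follow*

$$\theta'=r^k\nu(\theta),\qquad(\log r)'=r^k\big(\nu(\theta)g(\theta)-r^2\big),\qquad0<\theta<\Theta,\tag{3}$$

*switching only at finitely many fixed angles. Suppose that $\nu,g$ are bounded and piecewise continuous, that $\nu(\theta)\ge\nu_0\min(\theta,\Theta-\theta)$ for some $\nu_0>0$, and that $\int_0^\Theta g>0$.*

*Then no polynomially bounded o-minimal structure defines a function that is continuous, positive definite, and nonincreasing along arcs on a neighborhood of the origin.*

### 4.1 Two Planar Modes

Let $r^2=x^2+y^2$ and switch arbitrarily between

$$\begin{aligned}f_1:\quad&x'=-10y^3-xy^2-r^4x,&y'&=20xy^2+x^2y-r^4y,\\f_2:\quad&x'=-10y^3+xy^2-r^4x,&y'&=10xy^2-2x^2y-r^4y.\end{aligned}\tag{4}$$

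The sign of $y$ is constant along runs. For $V_1=2x^2+y^2$ and $V_2=x^2+y^2$,

$$\begin{aligned}\mathcal L_{f_1}V_1&=-2x^2y^2-2r^4V_1,&\mathcal L_{f_2}V_1&=-20xy^3-2r^4V_1,\\\mathcal L_{f_1}V_2&=20xy^3-2r^4V_2,&\mathcal L_{f_2}V_2&=-2x^2y^2-2r^4V_2.\end{aligned}\tag{5}$$

Thus $V_1$ decreases where $xy\ge0$ and $V_2$ decreases where $xy\le0$. Each mode is split into four ghost modes with the following domains and functions.

| | $x\le0$ | $x\ge0$ |
|---|---|---|
| $y\ge0$ | $V_2$ | $V_1$ |
| $y<0$ | $V_1$ | $V_2$ |

Distinct domains overlap only on $x=0$, where $V_1=V_2$. The functions disagree across the $x$-axis, but no run crosses it.

**Proposition 10 (Planar separation).** *System (4) is UGpAS by ghost switching and rule MLF, and it has a semialgebraic certificate. It also satisfies the hypotheses of Lemma 9.*

### 4.2 A Single ODE With Eight Ghost Modes

The separation does not depend on physical switching. Put $r^2=x^2+y^2+z^2$,

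$$E(u,v)=3(u^2+uv+v^2),\qquad D(u,v)=4(u^2+v^2),$$

and consider

$$\begin{aligned}x'&=x\big(z^2E(z,-x)-y^2D(x,y)-r^6\big),\\y'&=y\big(x^2E(x,y)-z^2D(y,z)-r^6\big),\\z'&=z\big(y^2E(y,z)-x^2D(z,-x)-r^6\big).\end{aligned}\tag{6}$$

Energy passes cyclically from $x^2$ to $y^2$ to $z^2$ at the exchange rate $E/D$. This rate is at most $9/8$ when the two arguments have the same sign, and at most $3/4$ when they have opposite signs. In every octant, at least one of the pairs $(x,y)$, $(y,z)$, $(z,-x)$ has opposite signs. A circuit within one octant therefore loses energy, since

$$(9/8)^2(3/4)=243/256<1.$$

In contrast, all six exchanges are of the favorable kind along the cycle of half-axes

$$+x\to+y\to+z\to-x\to-y\to-z\to+x.\tag{7}$$

**Proposition 11 (Separation without switching).** *System (6) is UGpAS by rule MLF with eight ghost modes and diagonal quadratic forms, and it has a semialgebraic certificate. The cycle (7) satisfies the hypotheses of Lemma 9.*

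*Remark.* Both proofs use ghost domains that are not closed, and this is unavoidable. With closed domains, the functions in rule MLF would join into a continuous semialgebraic Lyapunov function, contradicting Lemma 9. It therefore matters that the rule takes closures in its derivative premise but not in its compatibility premise.

## 5 Related Work

*Invariants and converse theorems.* The models, proof rules, and ghost switching come from Tan, Mitsch, and Platzer [16]. The direction of Theorem 4 from functions to invariants is their argument. Almagor et al. [3] study o-minimal invariants for safety of linear ODEs. Classical converse theorems [7, 12, 17] produce smooth Lyapunov functions using flows, integration, and infinite partitions of unity, which need not preserve definability. Theorem 6 instead uses only first-order operations on the given invariants. Its analytic tools are borrowed: quadratic inf-convolution with an exponential time weight comes from the theory of semicontinuous viscosity solutions [5], and the subsequent sup-convolution is due to Lasry and Lions [11].

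*Nonexistence of Lyapunov functions.* Stable polynomial ODEs can lack global polynomial [2] or local analytic [1, 13] Lyapunov functions, although the examples in [1, 13] have rational ones. The closest work is by Gasanov [9], who gives a planar cubic sink with no continuous semialgebraic Lyapunov function. That paper also gives five-dimensional sinks for which exponentially bounded structures define neither continuous Lyapunov functions nor families of arbitrarily small invariant neighborhoods. The new feature of Section 4 is that the two kinds of proof come apart: quadratic invariants succeed where continuous functions fail in every polynomially bounded structure. Theorem 6 shows that this cannot happen for arbitrary switching once the exponential is available.

Gasanov also obtains local semialgebraic Lyapunov functions for planar analytic sinks that have a characteristic orbit and a power bound on overshoot. Systems (4) and (6) have orbits along coordinate axes and linear overshoot bounds. That criterion therefore extends neither to two modes nor to three dimensions.

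*Ingredients of the examples.* The obstruction in Lemma 9 is a quantitative form of the prolongation argument of Auslander and Seibert [4]. System (4) adapts the familiar device of switching between two elliptical rotations [6]. System (6) modifies the heteroclinic cycle of Guckenheimer and Holmes [10] by adding sign-dependent gains.

## 6 Conclusion

For polynomial state-dependent switching in an o-minimal language, a stability proof by state-bounding loop invariants amounts to a possibly discontinuous Lyapunov function. For arbitrary switching, the discontinuities can always be removed exactly when the language has the exponential. A prover working in decidable real arithmetic thus gains proving power from invariants and ghost switching, even for one smooth ODE. Whether the same separation occurs for a single planar ODE is not settled here. Models with controller memory or timers, and invariants that do not bound the state, are also left for future work.

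## References

[1] A. A. Ahmadi and B. El Khadir. A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function. *Systems Control Lett.* 121, 2018.

[2] A. A. Ahmadi, M. Krstic, and P. A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. *CDC-ECC*, 2011.

[3] S. Almagor, E. Kelmendi, J. Ouaknine, and J. Worrell. Invariants for continuous linear dynamical systems. *ICALP*, 2020.

[4] J. Auslander and P. Seibert. Prolongations and stability in dynamical systems. *Ann. Inst. Fourier* 14, 1964.

[5] E. N. Barron and R. Jensen. Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Comm. Partial Differential Equations* 15, 1990.

[6] M. S. Branicky. Multiple Lyapunov functions and other analysis tools for switched and hybrid systems. *IEEE Trans. Automat. Control* 43, 1998.

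[7] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations* 149, 1998.

[8] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[9] M. V. Gasanov. Converse Lyapunov theorems for planar singularities and two oscillatory modes. arXiv:2612.28914, 2026.

[10] J. Guckenheimer and P. Holmes. Structurally stable heteroclinic cycles. *Math. Proc. Cambridge Philos. Soc.* 103, 1988.

[11] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[12] Y. Lin, E. D. Sontag, and Y. Wang. A smooth converse Lyapunov theorem for robust stability. *SIAM J. Control Optim.* 34, 1996.

[13] J. Liu and M. Fitzsimmons. A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171, 2026.

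[14] C. Miller. Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.* 122, 1994.

[15] A. Platzer and Y. K. Tan. Differential equation invariance axiomatization. *J. ACM* 67, 2020.

[16] Y. K. Tan, S. Mitsch, and A. Platzer. Verifying switched system stability with logic. *HSCC*, 2022. arXiv:2111.01928.

[17] A. R. Teel and L. Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. *ESAIM Control Optim. Calc. Var.* 5, 2000.

[18] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

## A Proofs

This appendix proves the positive results and deduces the dichotomy. The counterexamples are verified in Appendix B.

**Proof of Lemma 3.** Apply (A) with $\delta=2s$ and $\varepsilon=s/8$. Definable choice gives $I_s,R(s),T(s)$ satisfying (1) and (2) of the lemma.

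By (S), the definable function
$$\rho(s)=\inf\{\varepsilon>0:\exists c\ \ B_{2s}\subseteq S_c\subseteq B_\varepsilon\}$$
is finite for small $s$ and tends to $0$ with $s$. For small $s$, definably choose $c$ with $B_{2s}\subseteq S_c\subseteq B_{\rho(s)+s}$. Intersect $I_s$ with $S_c\times[0,\infty)$ and reset $R(s)=\rho(s)+s$. The intersection is inductive, the first two properties persist, and now $R(s)\to0$.

By o-minimality, $R$ and $T$ are continuous on $(0,s_0]$ and $[s_1,\infty)$ for some $s_0<s_1$. For all $s\in(s_0,s_1)$, use instead one fixed invariant and its bounds, obtained from (A) with $\delta=2s_1$ and $\varepsilon=s_0/8$. Both functions are then bounded on compact subsets of $(0,\infty)$. Finally, replace $R(s)$ by $\sup_{s'\le s}R(s')$. ∎

The next lemma serves both (1) and (2) and does not use the exponential. An *index* is a triple $(s,t,y)$ with $(y,t)\in I_s$ and $t\le T(s)+1$. It is *relevant* at $x\ne0$ if
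$$w(s,t)+m(s)\|x-y\|^2\le3\|x\|.$$
The index $(\|x\|,0,x)$ has cost $2\|x\|$, and $K\ge m$ on indices. Hence the infima (1) and (2) can be restricted to relevant indices, with $y=x$ in (1).

**Lemma 12 (Relevant indices).** *There is a positive nondecreasing definable function $\sigma$ with $\sigma(a)\to\infty$ as $a\to\infty$, and a positive definable function $\gamma$, with the following property. If $(s,t,y)$ is relevant at some $x\in\Omega(a,b)$, then*
$$\sigma(a)\le s\le3b,\qquad\|x\|\le2R(s),\qquad t<T(s),$$
*and $w(s,t+h)\le w(s,t)-\gamma(a,b)h$ for $0\le h\le1$.*

*Proof.* Note that $R(s)\ge s$. Let $d=\|x-y\|$. Relevance gives $m(s)d^2\le3R(s)+3d$. If $d>s/8$, then
$$m(s)<\frac{192R(s)}{s^2}+\frac{24}{s}\le\frac{216R(s)}{s^2},$$
a contradiction. So $d\le s/8$, and hence $\|x\|\le2R(s)$.

Relevance also gives $s<3\|x\|$. If $t\ge T(s)$, then $\|x\|\le\|y\|+d\le s/4$, which contradicts this. So $t<T(s)$.

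Put $\sigma(a)=\inf\{s>0:2R(s)\ge a\}$, which has the required properties by Lemma 3. Let $T_*$ be the supremum of $T$ on $[\sigma(a),3b]$. Then
$$w(s,t)-w(s,t+h)=\frac{sh}{(1+t)(1+t+h)}\ge\frac{\sigma(a)}{(T_*+2)^2}\,h.$$
Take $\gamma(a,b)=\sigma(a)/(T_*+2)^2$. ∎

**Proof of Theorem 4.**

*From a certificate to a function.* The function $U$ in (1) is definable and $U(0)=0$. Since $w(s,t)>s$, Lemma 12 gives
$$\sigma(\|x\|)\le U(x)\le2\|x\|\qquad(x\ne0).\tag{8}$$
This proves (L1) and (L2).

Let $\varphi$ be an arc of duration $h\le1$ from $x\in\Omega(a,b)$, and let $(s,t,x)$ be relevant at $x$. Since $I_s$ is inductive and $t<T(s)$, the triple $(s,t+h,\varphi(h))$ is an index. Therefore $U(\varphi(h))\le w(s,t)-\gamma(a,b)h$. Taking the infimum gives
$$U(\varphi(h))\le U(x)-\gamma(a,b)h.$$
Arcs that start at the origin stay there by (S). Subdividing longer arcs now proves (L3).

*From a function to a certificate.* The sets $\{U<\ell\}$, $\ell>0$, are inductive, and they satisfy (S) by (L1) and (L2).

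For (A), take as parameters all tuples with $0<\ell'<\ell$, $0<a<b$, and $\{\ell'\le U<\ell\}\subseteq\Omega(a,b)$. This is a definable condition. Associate with each tuple the invariant
$$U(x)<\ell\ \wedge\ \big(U(x)\ge\ell'\to U(x)<\ell-\gamma(a,b)t\big).$$
An arc that starts in $\{U<\ell\}$ and ends in $\{U\ge\ell'\}$ lies entirely in $\Omega(a,b)$. So the invariant is inductive by (L3).

Given $\varepsilon$ and $\delta$, choose $\ell>\sup_{B_\delta}U$ and $\ell'<\ell$ with $\{U<\ell'\}\subseteq B_\varepsilon$. Suitable $a,b$ and a bound $R$ on $\{U<\ell\}$ exist by (L1) and (L2). Then (A) holds with $T=\ell/\gamma(a,b)$. ∎

Smoothing requires a parameter that is small and varies slowly.

**Lemma 13 (Slowly varying minorants).** *Let $e:(0,\infty)\to(0,\infty)$ be definable and bounded away from zero on compact intervals. There is a definable $C^1$ function $\lambda$ with $0<\lambda\le e$ and $|\lambda'|\le e$.*

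*Proof.* Let $e_0(r)=\min(e(r),r^2,1/r)$. By o-minimality, $e_0$ is $C^1$ near $0$ and near $\infty$, and $e_0'$ has a possibly infinite limit at each end. Both limits are zero by the mean value theorem, because $0<e_0\le\min(r^2,1/r)$.

Replace $e_0$ on a compact middle interval by a positive piecewise polynomial interpolant, obtaining a positive definable $C^1$ function $e_1$. The functions $e_1$, $e_1'$, and $e_1/e$ are bounded. Hence a sufficiently small positive multiple of $e_1^2$ works. ∎

**Proof of Theorem 6.** The function $\hat U$ in (2) is definable. By Lemma 12 it satisfies the bounds (8).

*Decrease.* Let $\varphi$ be an arc of mode $p$ and duration $h\le1$ that starts at $x\in\Omega(a,b)$ and has norm at most $2\|x\|$ throughout. Let $(s,t,y)$ be relevant at $x$, and let $\psi$ solve the same ODE from $y$. There are no domains, so inductiveness keeps $\|\psi\|\le R(s)$. Thus $\psi$ exists on $[0,h]$, and $(s,t+h,\psi(h))$ is an index.

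Both solutions lie in the closed ball of radius $4R(s)$. Grönwall's inequality gives $\|\varphi(h)-\psi(h)\|\le e^{L(s)h}\|x-y\|$, so
$$K(s,t+h)\|\varphi(h)-\psi(h)\|^2\le K(s,t)\|x-y\|^2.$$
Adding the estimate for $w$ and taking the infimum yields
$$\hat U(\varphi(h))\le\hat U(x)-\gamma(a,b)h.$$
By subdivision, this holds for every arc in $\Omega(a,b)$.

*Local bounds.* On $\Omega(a,b)$, the infimum (2) can be restricted to $s\in[\sigma(a),3b]$. For these indices, $\|y\|\le R(3b)$ and $K$ has a finite supremum $K_*$. On convex subsets of $\Omega(a,b)$, the function $\hat U-K_*\|\cdot\|^2$ is therefore an infimum of affine functions, and $\hat U$ is Lipschitz with constant $2K_*(b+R(3b))$.

Apply this with $a=r/2$ and $b=2r$. These constants and $1/\gamma(r/2,2r)$ are definable in $r$. They are bounded for $r$ in a compact subset of $(0,\infty)$, because the scales involved then lie in one compact subset of $(0,\infty)$. Hence there is a definable, locally bounded $N=N(r)\ge1$ such that, whenever $\|x\|=r$, the following hold on the ball $C_x=\{z:\|z-x\|\le r/2\}$:

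- $\hat U$ is $N$-Lipschitz and $\hat U-N\|\cdot\|^2$ is concave;
- each $f_p$ is $N$-Lipschitz and has norm at most $N$;
- $\hat U$ decreases at rate at least $1/N$ along arcs.

*Smoothing away from the origin.* Lemma 13 gives a positive definable $C^1$ function $\lambda$ with
$$\lambda(r),\ |\lambda'(r)|\le\frac{\min(r,1)}{10N(r)^4}.$$
For $x\ne0$ define
$$H(z,x)=\hat U(z)-\frac{\|z-x\|^2}{2\lambda(\|x\|)},\qquad W(x)=\max_{z\in C_x}H(z,x).$$
The function $W$ is definable and satisfies $\hat U(x)\le W(x)\le3\|x\|$. Extend it continuously by $W(0)=0$.

Since $1/(2\lambda)>N$, the objective is strictly concave in $z$, so the maximizer $z(x)$ is unique. It depends continuously on $x$, because the objective and the compact sets $C_x$ do. Comparison with $z=x$ gives
$$\|z(x)-x\|\le2N\lambda\le r/5.$$
In particular, $z(x)$ is interior to $C_x$. For $\tilde x$ near $x$, each of the two maximizers is admissible at the other point, so
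$$H(z(x),\tilde x)-H(z(x),x)\le W(\tilde x)-W(x)\le H(z(\tilde x),\tilde x)-H(z(\tilde x),x).$$
As $\nabla_xH$ is jointly continuous, $W$ is $C^1$ away from the origin, with
$$\nabla W(x)=\xi+\tfrac12\|\xi\|^2\lambda'(r)\frac xr,\qquad\xi=\frac{z(x)-x}{\lambda(r)},\qquad\|\xi\|\le2N.$$

Fix $p$, write $z=z(x)$, and let $z_h$ be the point reached from $z$ by following $f_p$ backward for a short time $h$. The decrease of $\hat U$ and the maximality of $z$ give
$$\frac hN\le\hat U(z_h)-\hat U(z)\le\frac{\|z_h-x\|^2-\|z-x\|^2}{2\lambda}=-h\,\xi\cdot f_p(z)+O(h^2).$$
Thus $\xi\cdot f_p(z)\le-1/N$. Since $\|f_p(x)-f_p(z)\|\le2N^2\lambda$,
$$\mathcal L_{f_p}W(x)\le-\frac1N+4N^3\lambda+2N^3|\lambda'|\le-\frac{2}{5N}<0.$$

*Smoothing at the origin.* For $v>0$ let $q(v)=1+\max\{\|\nabla W(x)\|:W(x)=v\}$. This function is definable. It is locally bounded because $W$ is continuous, positive definite, and radially unbounded.

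Lemma 13 gives a positive definable $C^1$ function $\mu$ with $\mu(v),|\mu'(v)|\le v/q(v)$. Since $\mu$ is positive and tends to $0$ at $0$, o-minimality implies that $\mu'>0$ on some interval $(0,v_0]$. Set $\mu(0)=0$ and replace $\mu$ beyond $v_0$ by its tangent line at $v_0$.

The definable function $V=\mu\circ W$ is continuous, positive definite, and radially unbounded. Away from the origin it is $C^1$ with negative Lie derivatives. Near the origin, $\|\nabla V(x)\|\le W(x)\le3\|x\|$. Hence $V$ is $C^1$ on $\mathbb R^n$ with $\nabla V(0)=0$, and all premises of CLF hold. ∎

**Proof of Theorem 7.** A definable $C^1$ common Lyapunov function gives a certificate by Theorem 4. Together with Theorem 6, this shows that (1) implies (2). Semialgebraic sets are definable in every $\mathcal M$, so (2) implies (3). Both implications hold within each restricted class.

If (1) fails, then $\mathcal M$ is polynomially bounded by Miller's dichotomy. Lemma 9 and Propositions 10 and 11 refute (3) for two planar modes and for one ODE in dimension three.

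For $n>3$, append equations $x_j'=-x_j$ to (6). Adding $\sum_{j>3}x_j^2$ to its semialgebraic Lyapunov function gives one for the larger system, and hence a certificate. A function as in (3) would restrict to such a function for (6), which is impossible. ∎

**Proof of Corollary 8.** The ghost domains cover $\mathbb R^n$ because the runs are unchanged. By the compatibility premise of MLF, setting $U=V_p$ on $Q_p$ defines a single semialgebraic function. It satisfies (L1) and (L2) because there are finitely many $V_p$. It satisfies (L3) with $\gamma(a,b)$ the least value of $-\mathcal L_{f_p}V_p$ over all ghost modes $p$ and all points of $\overline{Q_p}\cap\Omega(a,b)$.

Theorem 4 gives a semialgebraic certificate, and Theorem 6 applies in $\mathbb R_{\exp}$. The last assertion follows from Lemma 9 and Proposition 11. ∎

## B Counterexamples

**Proof of Proposition 5.** Use coordinates $(u,v)=(x-3,y)$, so that the following domains avoid the origin. Let $o$ be the point $u=v=0$. There are four modes.

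| Velocity | Domain | Value of $U$ |
|---|---|---|
| $(0,1)$ | $u=0,\ 0\le v\le1$ | $4-v$ |
| $(-1,0)$ | $v=1,\ -1\le u\le0$ | $3+u$ |
| $(1,2)$ and $(1,-2)$ | $-1\le u\le v\le-u$ | $1-u$, except at $o$ |

Set $U=\|(x,y)\|$ outside the domains. The formulas agree at the corners $(u,v)=(0,1)$ and $(-1,1)$, and $U(o)=4$. A line through $o$ of slope $\pm2$ meets the triangular domain only at $o$. So no arc of positive duration in the last two modes contains $o$. It follows that $U$ decreases at unit rate along every arc, and Theorem 4 gives a semialgebraic certificate.

A run from $o$ can traverse both segments and then zigzag across the triangle. Each crossing divides the distance to $o$ by three. Hence there are runs of duration at least $2$ from $o$ to points arbitrarily close to $o$, all inside $\Omega(1,4)$. A continuous Lyapunov function $V$ would satisfy $V(o)\le V(o)-2\gamma(1,4)$, a contradiction. ∎

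**Proof of Lemma 9.** Put
$$G=\int_0^\Theta g,\qquad M=\exp\int_0^\Theta|g|,\qquad\kappa=e^{G/2}>1,\qquad b=\frac{\nu_0G}{8M^2}.$$

*Crossing one sector.* Start at a small radius $\rho$ and at angle $\eta=e^{-b/\rho^2}$. By (3),
$$\frac{d\log r}{d\theta}=g(\theta)-\frac{r^2}{\nu(\theta)}.$$
On $[\eta,\Theta-\eta]$ this gives $r\le M\rho$, and then also a positive lower bound on $r$. So the run reaches angle $\Theta-\eta$ in finite time. Its final radius $\tilde\rho$ satisfies
$$\log\frac{\tilde\rho}{\rho}\ge G-2\eta\sup|g|-\frac{2M^2\rho^2}{\nu_0}\log\frac{\Theta}{2\eta}=\frac{3G}4+o(1)\qquad(\rho\to0).$$
For small $\rho$, therefore, $\kappa\rho\le\tilde\rho\le M\rho\le1$. Let $P$ be the point of radius $\rho$ on the first ray and $\tilde P$ the point of radius $\tilde\rho$ on the next. The run starts within distance $\eta$ of $P$ and ends within distance $\eta$ of $\tilde P$.

*Following the cycle.* Let $V$ be continuous, positive definite, and nonincreasing along arcs on a closed ball around the origin. Let $\omega$ be its modulus of continuity on that ball. For small $\rho$,
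$$V(\tilde P)\le V(P)+2\omega\big(e^{-b/\rho^2}\big).$$

Fix a small $r$. Start on a ray at radius $\rho_0<r$, and apply this inequality repeatedly until the radius first lies in $[r,Mr]$. Read backward, the starting radii of the steps are at most $r,r/\kappa,r/\kappa^2,\dots$. Letting $\rho_0\to0$ gives
$$\min_{\Omega(r,Mr)}V\le2\sum_{j\ge0}\omega\big(e^{-b\kappa^{2j}/r^2}\big).\tag{9}$$

*Polynomial bounds.* Suppose $V$ is definable in a polynomially bounded structure. The function $u\mapsto\sup\{d\in(0,1]:\omega(d)\le u\}$ is positive and definable, so it exceeds some power of $u$ near zero. Consequently $\omega(d)\le d^\beta$ for some $\beta>0$ and all small $d$.

Since $\kappa^{2j}\ge1+j(\kappa^2-1)$, the right side of (9) is at most $4e^{-\beta b/r^2}$ for small $r$. The left side is a positive definable function of $r$, so it exceeds some power of $r$. This is a contradiction. ∎

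In the two remaining proofs, $c=\cos\theta$ and $s=\sin\theta$.

**Proof of Proposition 10.**

*Stability proof.* In both modes, $y'$ is a polynomial multiple of $y$, so arcs preserve the sign of $y$. Arcs are analytic, so each one either lies in $x=0$ or meets that line finitely often. The ghost modes therefore preserve the runs. By (5) and the agreement of $V_1,V_2$ on $x=0$, the premises of MLF hold.

The function $U$ given by the table in Section 4.1 satisfies $r^2\le U\le2r^2$ and $U'\le-2r^4U$ along arcs. It is a semialgebraic Lyapunov function, and Theorem 4 gives the certificate.

*Gaining cycle.* Take the two halves of the $x$-axis, with $\Theta=\pi$ and $k=2$. Both fields are odd, so it suffices to treat the upper half-plane. On $0<\theta\le\pi/2$, follow $f_1$. This gives (3) with
$$\nu=10s^2(1+c^2)+cs,\qquad g=\frac{10cs^3}{\nu}.$$
Here
$$0\le\frac{cs}{1+c^2}-g=\frac{c^2s^2}{(1+c^2)\nu}\le\frac{c^2}{10}.$$

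On $\pi/2\le\theta<\pi$, follow $f_2$. Now $c\le0$, and
$$\nu=10s^2-cs(1+c^2),\qquad0\ge g=-\frac{c^2s^2}{\nu}\ge-\frac{c^2}{10}.$$

On both intervals, $g$ is bounded and $\nu\ge s(s+|c|)\ge s\ge\frac2\pi\min(\theta,\pi-\theta)$. Finally,
$$\int_0^\pi g\ge\int_0^{\pi/2}\frac{cs}{1+c^2}\,d\theta-\int_0^\pi\frac{c^2}{10}\,d\theta=\frac{\log2}{2}-\frac{\pi}{20}>0.\qquad∎$$

**Proof of Proposition 11.**

*Stability proof.* Partition $\mathbb R^3$ into eight domains by requiring each coordinate to be either nonnegative or negative. Each coordinate keeps its sign along (6), so these ghost domains preserve the runs. They are disjoint, so the compatibility premise of MLF holds trivially.

Fix one domain. Assign numbers $k_1,k_2,k_3$ to the pairs $(x,y)$, $(y,z)$, $(z,-x)$. Use $9/8$ if the two entries have the same sign in the interior of the domain, and $3/4$ otherwise. Then $E\le k_iD$ holds for the $i$th pair on the closure of the domain. The products $xy$, $yz$, $-zx$ cannot all be positive, so $k_1k_2k_3\le243/256$.

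For $V=k_1k_2x^2+k_2y^2+z^2$,
$$\begin{aligned}\tfrac12\mathcal L_fV={}&k_2x^2y^2\,(E-k_1D)(x,y)+y^2z^2\,(E-k_2D)(y,z)\\&+z^2x^2\,(k_1k_2E-D)(z,-x)-r^6V.\end{aligned}$$
The first three terms are nonpositive on the closed octant. Thus $\mathcal L_fV\le-2r^6V$ there, and the premises of MLF hold. The eight quadratic forms together define a semialgebraic Lyapunov function, and Theorem 4 gives the certificate.

*Gaining cycle.* Take $\Theta=\pi/2$ and $k=4$. On the first three sectors of (7), use the positive coordinates $(u,v)=(x,y)$, $(y,z)$, $(z,-x)$ respectively. On the other three, use their negatives. The remaining coordinate stays zero, and in all six sectors the equations are
$$u'=-uv^2D(u,v)-r^6u,\qquad v'=u^2vE(u,v)-r^6v.$$
They take the form (3) with $\nu=cs\,q$ and $g=g_0/q$, where
$$q=3c^2(1+cs)+4s^2\in[3,9/2],\qquad g_0=cs(3cs-1)\ge-\tfrac1{12}.$$
In particular, $g$ is bounded and $\nu\ge3cs\ge\frac6\pi\min(\theta,\frac\pi2-\theta)$.

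Where $g_0\ge0$, one has $g\ge\frac29g_0$. Where $g_0<0$, one has $g\ge\frac13g_0\ge\frac29g_0-\frac1{108}$. Since $\int_0^{\pi/2}g_0=\frac{3\pi}{16}-\frac12$,
$$\int_0^{\pi/2}g\ge\frac29\Big(\frac{3\pi}{16}-\frac12\Big)-\frac{\pi}{216}=\frac{\pi-3}{27}>0.\qquad∎$$
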